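# A Sequence-Form Interior-Point Path of Length Doubly Exponential in the Depth on Random Games without Chance Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-following methods for extensive-form games are usually assessed on games with random payoffs, but little has been proved about their paths on such games. This paper analyzes the first of the two sequence-form interior-point methods of Hou (2026) on the binary trees used to test it. In these trees, a fixed number $n\ge2$ of players move in turn and observe all but the latest move. There are no chance moves and no proper subgames. Let the tree have depth $L$ and $N=2^L$ leaves, let the payoffs be independent and uniform on the real interval $[-10,10]$, and let the method start from the uniform profile. We prove that, with probability tending to one, the path reverses direction at least $\exp(N^c)$ times, for some $c=c(n)>0$, before it reaches even an approximate equilibrium with error 2. With probability tending to one, the same games can be solved exactly in $O(N^2)$ arithmetic operations.

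## 1 Introduction

Extensive-form games describe strategic interactions that unfold over time under imperfect information. With perfect recall, the sequence form [2] represents their strategies with linearly many variables. It is therefore the standard setting for computing their Nash equilibria.

Many algorithms for general-sum games follow a path. The Lemke–Howson algorithm [3] and its sequence-form counterpart [4] do so by pivoting. Herings and Peeters [5] and Govindan and Wilson [6] developed homotopies for $n$ players. Recently, Hou [1] proposed two interior-point paths in the sequence form. On random games whose dimension ranged from 49 to 385, the median iteration count of the first method rose only from about 157 to 279. This raises the question of whether the method is efficient on average.

The standard lower bounds do not answer it. Exponentially long Lemke–Howson paths [7] and the PSPACE-completeness of homotopy methods [8] concern designed games. Smoothed hardness [9] concerns perturbations of designed games. For bimatrix games with independent, identically distributed payoffs, the evidence is favorable: equilibria with small support are likely [10], and Lemke–Howson paths appear to grow polynomially [11].

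This paper gives a negative answer for the first method of [1] on its binary Type 1 trees, with continuous uniform payoffs and the uniform starting point. With high probability, the path has length doubly exponential in the depth. Bézout's theorem gives an upper bound of the same form on the number of oscillations.

The oscillations come from nested hysteresis loops. This mechanism is familiar from the mountain-climbing problem [12] and the Preisach model [13], where independent components share one parameter. Here there are no independent components: each part of the tree is driven by its reach probability, which depends on play everywhere else. We handle this coupling in two steps. A stability estimate, based on the Carleson embedding theorem and uniform in the depth, shows that distant parts of the tree receive almost the same parameter in every solution. An extremal argument then finds a parameter range in which loops occur at polynomially small density, while the regions that could disturb them are also polynomially rare.

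Section 2 gives the model and the main theorem. Section 3 derives the equilibrium system and its stability properties. Section 4 constructs the loops. Section 5 treats random games, and Section 6 concludes.

## 2 Preliminaries

**Definition 1.** Fix $n\ge2$. The game $\Gamma_L$ is played on the complete binary tree of depth $L$, with actions $\pm1$ and $N=2^L$ leaves. Player $1+(d\bmod n)$ moves at depth $d$. The root is a singleton information set. Every other information set consists of a node $x$ and its sibling $\bar x$. The $nN$ payoffs are independent and uniform on $[-10,10]$.

Let $D_i$ be the set of maximal sequences of player $i$, and let $g^i$ be her expected payoff. Let $\gamma^0$ be the realization-plan profile in which every action has probability $1/2$. For $t\in(0,1]$, the first method of [1] lets player $i$ choose her realization plan to maximize

$$(1-t)\,g^i(\gamma^i,\gamma^{-i})+t\sum_{\varpi\in D_i}\big(\gamma^{0i}(\varpi)\ln\gamma^i(\varpi)-\gamma^i(\varpi)\big).\tag{1}$$

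It follows the equilibria of these games from $t=1$ toward $t=0$. To ensure smoothness, it subtracts a term $t(1-t)\alpha^i\cdot\gamma^i$ with a small vector $\alpha$.

A *crossing* of $[a,b]$ by a continuous real function is a time interval with value at most $a$ at one end and at least $b$ at the other. We count crossings with disjoint interiors.

**Theorem 1.** *Fix $n\ge2$. There is $c>0$ such that, for all large $L$, there are $0<t_-<t_+<1$ with $t_+-t_-\ge N^{-2}$ for which the following holds with probability at least $1-N^{-c}$.*

*On every continuous path of equilibria of (1) that starts at $t=1$ and has $t\to0$, the parameter $t$ crosses $[t_-,t_+]$ at least $\exp(N^c)$ times. It does so before the path reaches a profile at which no player can gain more than 2. The same holds for the perturbed system whenever $\|\alpha\|$ is below a positive bound depending on the game.*

In particular, the path has Euclidean length at least $N^{-2}\exp(N^c)$.

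Throughout, $c$ and $C$ denote positive constants depending only on $n$, and $\asymp$ denotes equality up to such factors. Vectors carry the maximum norm. The *height* of a node is its distance to the leaves. Four parameters are chosen in this order: a constant $K$, a small constant $\rho$, a large constant $H$, and an integer $h\to\infty$. Constants written $C_H$ may also depend on $\rho$ and $H$.

## 3 The Equilibrium System and Its Stability

### 3.1 A Local Form of the System

Let action $a$ at node $x$ have probability $(1+am(x))/2$, where $m(x)=m(\bar x)\in(-1,1)$. Let $\pi(x)$ be the reach probability and $V(x)\in\mathbb R^n$ the continuation payoff. For a function $f$ on nodes, put $df(x)=(f(x+)-f(x-))/2$. Write $D=dV$ and $\psi(m)=m/(1-m^2)$.

Suppose player $i$ moves $n_i$ times, last at depth $d_i$. Put $\omega_i=2^{d_i-n_i}$ and $\omega=\max_i\omega_i$. We multiply her payoffs by $\omega/\omega_i\in[1,2^n]$. Each rescaled payoff vector $u(z)$ is uniform on a symmetric box $\mathcal U$, with $[-10,10]^n\subseteq\mathcal U\subseteq[-M,M]^n$ and $M=10\cdot2^n$. Unless stated otherwise, payoffs are rescaled and lie in $\mathcal U$. Define

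$$s=\frac{1-t}{2\omega t},\qquad \sigma(x)=s\,2^{\operatorname{depth}(x)}\pi(x).$$

**Lemma 1.** *The equilibria of (1) are the solutions of*

$$\psi(m(x))=\sigma(x)D^i(x)+\sigma(\bar x)D^i(\bar x),\qquad \sigma(xa)=\sigma(x)(1+am(x)),\tag{2}$$

*where $i$ moves at $x$. At the root, $\bar x=x$ and $\sigma(x)=s$.*

*Proof.* The number of information sets directly following a sequence depends only on its length. Hence $\sum_{D_i}\gamma^i(\varpi)$ is constant. An action of $i$ at depth $d$ lies in $2^{d_i-\max(d,1)}$ maximal sequences, each of weight $2^{-n_i}$. Up to a constant, the barrier is therefore

$$\omega_i\sum_I2^{-\max(\operatorname{depth}(I),1)}\ln(1-m_I^2),$$

summed over her information sets. The derivative of her payoff in $m_I$ is $\sum_{x\in I}\pi(x)D^i(x)$, so (2) expresses stationarity. Stationarity is equivalent to optimality, because (1) is concave in $\gamma^i$ and the $m_I$ are smooth coordinates on the interior. ∎

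A *block* of height $j$ consists of two siblings of height $j$, its *top nodes*, and their descendants. A *state* with *data* $\theta\in[0,\infty)^2$ is a solution of (2) on the block with top values of $\sigma$ equal to $\theta$. States always exist, by Brouwer's theorem applied after inverting $\psi$. They restrict to states on sub-blocks. We regard the whole tree as a block of two identical copies, with data $\mathbf s=(s,s)$.

To *freeze* a sub-block, replace all payoffs below each top node $x$ by $V(x)$ and set $m=0$ in the sub-block. The result is again a state.

Put $W=\sigma V$ and, where $\sigma>0$, put $T=1/\sigma$. Both $\sigma(x)$ and $W(x)$ are the plain averages of their values at the leaves below $x$. Since $dW=mW+(1-m^2)\sigma D$, the first equation of (2) is equivalent to

$$m(x)=\sum_{y\in\{x,\bar x\}}\big(dW^i(y)-m(x)W^i(y)\big).\tag{3}$$

System (2) also gives $|m(x)|\le2M\max(\sigma(x),\sigma(\bar x))$ and

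$$T(xa)-T(x)=-(a-m(x))\Big(D^i(x)+\frac{\sigma(\bar x)}{\sigma(x)}D^i(\bar x)\Big).\tag{4}$$

### 3.2 Stability Uniform in the Depth

Within a block, let $p_x$ be the fraction of leaves below $x$. Extend functions on leaves, including $u$, to nodes by plain averaging. Let $\|f\|$ be the root mean square of $f$ over the leaves, and put $\|m\|^2=\sum_xp_xm(x)^2$, summed over decision nodes.

The dyadic Carleson embedding theorem [14] states that if $\nu_x\ge0$ and $\sum_{x\succeq y}\nu_x\le Ap_y$ for every $y$, then $\sum_x\nu_xf(x)^2\le4A\|f\|^2$. Here $x\succeq y$ means that $x$ is $y$ or a descendant of $y$. Parseval's identity gives $\sum_{x\succeq y}p_x\,dg(x)^2\le p_y\|g\|_\infty^2$. Consequently,

$$\sum_xp_xf(x)^2\big(dg(x)^2+dg(\bar x)^2\big)\le12\|g\|_\infty^2\|f\|^2.\tag{5}$$

When comparing two states, possibly with different data and payoffs, we prime the second and write $\Delta$ for differences.

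**Lemma 2.** *If two states have $\sigma,\sigma'\le r$ everywhere and $r\le c$, then*

$$\|\Delta m\|\le C\|\Delta W\|,\qquad \|\Delta\sigma\|\le2|\Delta\theta|+Cr\|\Delta W\|.$$

*Proof.* By (3), $m=\sum dW^i/(1+\sum W^i)$, with sums over the information set. The denominator is at least $1/2$. Hence $|m|\le2\sum|dW|$ and

$$|\Delta m|\le C\sum|d\Delta W|+C\Big(\sum|\Delta W|\Big)\Big(\sum|dW|\Big).$$

Parseval's identity and (5), with $\|W\|_\infty\le Mr$, give the first bound. Since $d\Delta\sigma=m\Delta\sigma+\sigma'\Delta m$, they also give

$$\|\Delta\sigma\|\le|\Delta\theta|+Cr\|\Delta\sigma\|+r\|\Delta m\|.$$

The middle term can be absorbed. ∎

Call a state *tame* if $\sigma\le\rho$ everywhere. Call data *balanced* if its entries are positive and within a factor 2 of each other. For small $\rho$, a tame state with balanced data has balanced data on every sub-block.

**Lemma 3.** *Let $\rho$ be small, let the primed state be tame, and put $E=|\Delta\theta|+\|\sigma'\Delta u\|$.*

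*(a) For an arbitrary unprimed state, $|\Delta W|\le CE$ at the top nodes. A tame state is the only state with its data and payoffs.*

*Suppose now that both states are tame.*

*(b) $\|\Delta m\|\le CE$ and $\|\Delta\sigma\|\le C|\Delta\theta|+C\rho\|\sigma'\Delta u\|$.*

*(c) If the data are equal and balanced, and the payoffs differ only on a sub-block with top node $x$, then $|\Delta\sigma(x)|\le C\rho\,\sigma'(x)\|\Delta u\|_\infty\le\sigma'(x)/2$.*

*(d) At a top node $y$, $|W(y)-\sigma(y)u(y)|\le C|\theta|^2$. If both data are balanced, then $|\Delta V(y)|\le C(|\Delta\theta|+\|\Delta u\|_\infty)$.*

*Proof.* (a), (b). If $|\theta|>2\rho$, then $|\Delta W|\le C|\theta|\le C|\Delta\theta|$ at the top. Otherwise, freeze both states on the maximal sub-blocks that have a top node with $\sigma>2\rho$. Afterwards $\sigma\le4\rho$ everywhere.

On a frozen sub-block, $|\Delta W|\le C\rho$, while $|\Delta\sigma|\ge\rho$ on at least half of its leaves. At all other leaves, $\Delta W=u\Delta\sigma+\sigma'\Delta u$. Therefore

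$$\|\Delta W\|\le C\|\Delta\sigma\|+\|\sigma'\Delta u\|,$$

where the last term refers to the original states. For small $\rho$, Lemma 2 now gives $\|\Delta W\|\le CE$ and the bounds in (b) for the frozen states. Freezing preserves $W$ at the top. If both states are tame, nothing is frozen. If $E=0$, then $\Delta\sigma=0$, so again nothing is frozen, and $\Delta m=0$.

(c) Comparison with the state having zero data gives

$$\|\sigma\|+\|m\|\le C|\theta|\tag{6}$$

for every tame state. Applying (6) on the sub-block and (b) on the block, we obtain

$$\sqrt{p_x}\,|\Delta\sigma(x)|\le\|\Delta\sigma\|\le C\rho\sqrt{p_x}\,\sigma'(x)\|\Delta u\|_\infty.$$

(d) By Parseval's identity,

$$R:=W(y)-\sigma(y)u(y)=2\sum_{x\succeq y}p_x\,\sigma(x)m(x)\,du(x).$$

By Cauchy–Schwarz and (5), this trilinear form is bounded by $C\|\sigma\|\|m\|\|u\|_\infty$. Thus $|R|\le C|\theta|^2$. Assume by symmetry that $|\theta'|\le|\theta|$. Trilinearity, (b) and (6) give $|\Delta R|\le C|\theta|(|\Delta\theta|+\|\Delta u\|_\infty)$. The last claim follows from $V(y)=u(y)+R/\sigma(y)$. ∎

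By compactness and uniqueness, every state whose data and payoffs are near those of a tame state is itself near that state.

## 4 Loops on the Logarithmic-Barrier Path

### 4.1 Nested Loops

**Definition 2.** A continuous function $\varphi$ on $[0,\infty)$ has the *loop* $[a,b]$ if there are $\xi^-<\xi^+$ with

$$\varphi(\xi^-)=b=\max_{\xi\le\xi^+}\varphi(\xi),\qquad \varphi(\xi^+)=a=\min_{\xi\ge\xi^-}\varphi(\xi).$$

**Lemma 4.** *Let $s$ and $\xi$ vary continuously with $|s-\varphi(\xi)|\le\delta$, where $\varphi$ has the loop $[a,b]$ and $b-a>2\delta>0$. Then each crossing of $[a-2\delta,b+2\delta]$ by $s$ splits into three crossings of $[a+\delta,b-\delta]$.*

*Proof.* At the low end $\varphi(\xi)<a$, so $\xi<\xi^-$. At the high end $\xi>\xi^+$. Going from the low end to the high end, $\xi$ takes the value $\xi^-$, where $s\ge b-\delta$, and later the value $\xi^+$, where $s\le a+\delta$. ∎

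### 4.2 A Block with an Adjustable Loop

In a block of height $H\ge3$, choose a play $x_H,\dots,x_0$ from a top node to a leaf. Let $i_l$ move at $x_l$. The *gadget* with parameters $\lambda\in[2^{-H},1]$ and $\mu\in(0,20]$ has payoff $v^0$ at $x_0$, constant payoff $v^l$ below $\bar x_{l-1}$ for $1\le l\le H$, and payoff 0 below $\bar x_H$. The vectors are as follows.

- We set $v^0_{i_1}=1$, $v^0_{i_2}=2$ and $v^1_{i_2}=2\lambda-8$. All other entries of $v^0,v^1,v^2$ are zero.
- For $l\ge3$, we set $v^l_{i_l}=-10$. All other entries of $v^l$ equal $\mu-10$.

Since $D(\bar x_l)=0$, equation (4) determines the values along the play from $\xi=\sigma(x_0)$. Write $\sigma_l=\sigma(x_l)$, $V_l=V(x_l)$ and $\Theta_l=\sigma(x_{l-1})/\sigma(\bar x_{l-1})$. Then $\sigma_0=\xi$, $V_0=v^0$, and

$$\Theta_l=1+\sigma_{l-1}\big(V^{i_l}_{l-1}-v^l_{i_l}\big),\quad \sigma_l=\frac{\sigma_{l-1}}2\Big(1+\frac1{\Theta_l}\Big),\quad V_l=\frac{\Theta_lV_{l-1}+v^l}{1+\Theta_l}.\tag{7}$$

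Direct calculation gives $\Theta_1=1+\xi$ and

$$\Theta_2=\frac{(\xi-1)^2+\lambda\xi}{1+\xi},\qquad \sigma_2=\frac{\xi(2+\xi)}4\Big(\frac1{1+\xi}+\frac1{(\xi-1)^2+\lambda\xi}\Big).\tag{8}$$

Also $\Theta_l\ge1$ for $l\ge3$. So (7) defines smooth functions $\sigma_H(\xi)$ and $V_H(\xi)$ for all $\xi\ge0$. For small $\lambda$, the first two moves create a spike near $\xi=1$. The remaining moves bring it down to small values of $\sigma$.

**Lemma 5.** *(a) In every tame state of the gadget with $\mu=20$, we have $\sigma(x_H)\le C/H$.*

*(b) There is a constant $C_0\ge1$ with the following property. Let $0<\beta\le1$ and $H\ge C/\beta$. Let $\phi$ be continuous in $(\xi,\lambda,\mu)$ and within a factor 2 of $\min(\sigma_H(\xi),\beta)$. For all*

$$a\in I_1:=[C_0/H,\,2C_0/H],\qquad b\in I_2:=[16C_0^3/H,\,32C_0^3/H],$$

*there are parameters $(\lambda,\mu)$ for which $\phi$ has the loop $[a,b]$.*

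*(c) Let the payoffs be within $\varepsilon$ of the gadget's, with $\varepsilon$ small in terms of $H$. Every state with balanced or zero data at most 1 satisfies, with $\xi=\sigma(x_0)$,*

$$|\sigma(x_H)-\sigma_H(\xi)|+|V(x_H)-V_H(\xi)|+|V(\bar x_H)|\le C_H\varepsilon.$$

The proof is in Appendix A.

### 4.3 Critical Blocks

The gadget needs $\sigma$ to reach a constant size. We next locate the least data at which this can happen within $h$ moves.

Let $s_h$ be the largest number such that, for all payoffs and all $0\le s\le s_h$, the block of height $h$ with data $\mathbf s$ has a state with $\sigma\le\rho/4$. The largest such number exists by compactness. By compactness and continuity, there are payoffs $u^*$ and a leaf $z$ with $\sigma(z)=\rho/4$ at data $\mathbf s_h$, since otherwise $s_h$ could be increased. Let $\mathcal Z_j$ be the sub-block of height $j$ containing $z$.

**Lemma 6.** *Fix $K$. For small $\rho$ and large $h$, the following hold.*

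*(a) $s_h\asymp1/h$.*

*(b) For any payoffs, any $0\le s\le s_h$ and any data with $|\theta-\mathbf s|\le Ks_h^2$, there is a state with $\sigma\le\rho/2$.*

*(c) If moreover $s=s_h$ and $|u-u^*|\le2^{j-h}$ on $\mathcal Z_j\setminus\mathcal Z_0$ for every $j$, then $\sigma(z)\ge\rho/20$.*

*Proof.* (a) If $|\theta|\le1/(8Mh)$, induction down the tree gives $|m|\le1/(2h)$ and $\sigma\le1/(4Mh)$. Hence $s_h\ge1/(8Mh)$.

Now take a state with data $\mathbf s$, where $0<s\le s_h$, and a node $x$ of height $j\ge3$. Replace the payoffs of the sub-block with top node $x$ by a gadget with $x_j=x$ and $\mu=20$. The new state is tame by the definition of $s_h$. Lemmas 3(c) and 5(a) show that the original state satisfies

$$\sigma(x)\le\min\big(\rho,\,C/(j+1)\big).\tag{9}$$

This is trivial for $j<3$. Taking $j=h$ proves (a).

For the other parts we need a sensitivity bound. Take two tame states with balanced data, both satisfying (9) with $C$ doubled. Take any chain of sub-blocks $\mathcal B_h\supset\dots\supset\mathcal B_0$, indexed by height. Let $\theta_j$ be the data of $\mathcal B_j$, let $\tau_j$ be the largest $|\Delta T|$ at its top, and let $\varepsilon_j$ be the largest $|\Delta u|$ on it. Put $\eta_j=|\Delta\theta_j|+\varepsilon_j$.

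By Lemma 3(b), and Lemma 3(d) applied to its two child blocks, $|\Delta m|+|\Delta D|\le C\eta_j$ at the top of $\mathcal B_j$. The ratio in (4) changes by at most $C\eta_{j+1}$ when $j<h$, because it is determined by the preceding $m$. It changes by at most $C\tau_h$ when $j=h$. Summing (4) gives $\max_j\tau_j\le C(\tau_h+\sum_j\eta_j)$.

Moreover, $|\Delta\theta_j|\le|\theta_j||\theta'_j|\tau_j$, and (9) gives $\sum_j|\theta_j||\theta_j'|\le C\rho$. For small $\rho$ we can absorb these terms and obtain

$$\max_j\tau_j\le C\Big(\tau_h+\sum_j\varepsilon_j\Big).\tag{10}$$

(b) If $s\le1/(16Mh)$, the first estimate in (a) applies. Otherwise, move the data along the segment from $\mathbf s$ to $\theta$, and prime the state at $\mathbf s$. On this segment $\tau_h\le CK$. As long as $\sigma\le2\sigma'$ everywhere, (10) gives

$$|\Delta T|\le CK\le1/\rho\le T'/4,$$

and hence $\sigma\le4\sigma'/3$. By continuity, these bounds hold on the whole segment.

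(c) First use data $\mathbf s_h$ and keep the payoffs $u^*$ on $\mathcal Z_0$. By (10), $T(z)\le4/\rho+C\le5/\rho$. Changing the payoffs on $\mathcal Z_0$ at most doubles $T(z)$, by Lemma 3(c). Changing the data adds at most $1/\rho$, as in (b). ∎

## 5 Performance on Random Games

### 5.1 Typical and Prepared Blocks

For a block of height $j$, let $F_j(\theta,u)$ be the value of $W$ at its first top node in the tame state, whenever that state exists. By Lemma 3, $F_j$ is $C$-Lipschitz for the norm $|\theta|+\|u\|$. Extend each coordinate to all arguments with the same Lipschitz constant, and put $\Phi_j(\theta)=\mathbb E F_j(\theta,u)$. The second top node is handled by exchanging the two halves of the block.

A 1-Lipschitz function $f$ of a uniform point in a Euclidean unit cube satisfies $\Pr(|f-\mathbb Ef|>w)\le2e^{-\pi w^2}$ [15]. Using a net of values of $\theta$, we obtain, for $0<w<1$,

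$$\Pr\Big(\sup_{\theta\in[0,1]^2}|F_j-\Phi_j|>w\Big)\le Cw^{-2}\exp(-cw^22^j).\tag{11}$$

Put $J=2^h$, and call the blocks of height $J$ *large*. A large block is *typical* if each of its sub-blocks satisfies the applicable condition below at both top nodes $y$.

| Height $j$ | Condition |
|---|---|
| $h\le j<h+\sqrt h$ | $\lvert u(y)\rvert\le3M\,2^{(h-j)/2}$ |
| $h+\sqrt h\le j<J$ | $\sup_\theta\lvert F_j-\Phi_j\rvert\le j^{-3}$ |
| $j=J$ | $\sup_\theta\lvert F_J-\Phi_J\rvert\le2^{-J/4}$ |

By Hoeffding's inequality and (11), each condition fails with probability at most $e^{-2J}$ for large $h$. There are at most $2^{J+2}$ conditions. Thus a large block is typical with probability at least $1-2^{-J}$.

Fix a multiple $H$ of $n$ large enough for Lemma 5(b) with every $\beta\in[\rho/20,1]$, and such that $I_2\subset[0,\rho/20]$. In each large block, designate a sub-block $\mathcal P$ of height $h+H$. Its first $h$ moves form a copy of the block of Section 4.3, with the same movers. Identify its nodes of height $H$ with the leaves of that block. Let $\mathcal Q\subset\mathcal P$ be the sub-block with top nodes $z,\bar z$.

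A large block is *prepared* if both of the following hold.

1. It can be made typical by changing the payoffs in $\mathcal P$.
2. For $1\le j\le h$ and each leaf $z'$ of $\mathcal Z_j\setminus\mathcal Z_{j-1}$, all payoffs below $z'$ are within $2^{j-h}/H$ of $u^*(z')$.

These conditions are independent and do not involve the payoffs in $\mathcal Q$. Hence

$$\frac12\ge\Pr(\text{prepared})\ge\frac12\prod_{j=1}^h\Big(\frac{2^{j-h}}{2MH}\Big)^{n2^{j+H}}\ge e^{-C_HJ}.\tag{12}$$

Call a large block *good* if it is typical or prepared.

**Lemma 7.** *There is $K$, depending only on $n$, with the following property for large $h$. Consider a typical large block, or a prepared one whose payoffs below $z$ and $\bar z$ have been replaced by two constants in $\mathcal U$. If $0\le s\le s_h$ and $|\theta-\mathbf s|\le s_h^2$, the block has a tame state. In this state, all sub-blocks of height at least $h+H$ have data within $Ks_h^2$ of $\mathbf s$. Each top node satisfies $|W(y)-\Phi_J(\sigma(y),\sigma(\bar y))|\le2^{1-J/4}$.*

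*Proof.* We build the state upward from *base blocks*. In the typical case these are the sub-blocks of height $h$. In the prepared case they are $\mathcal P$ and the sub-blocks of height $h$ outside it.

Each base block has a tame state for data within $Ks_h^2$ of $\mathbf s$. For height $h$, this is Lemma 6(b). For $\mathcal P$, take any state. Its first $h$ moves form a state whose payoffs are the continuation values at height $H$. Lemma 6(b) and uniqueness give $\sigma\le\rho/2$ at that height. From there down, $|D|\le1/H$, so $\sigma$ grows by at most $(1+2\rho/H)^H\le2$.

Consider a sub-block of height $j<J$ that contains a base block. Any tame state on it with data at most $2s_h$ satisfies

$$|W(y)-\Psi_j(\sigma(y),\sigma(\bar y))|\le w_j\tag{13}$$

at its top, with the following choices.

- For $j<h+\sqrt h$, Lemma 3(d) allows $\Psi_j=0$ and
$$w_j=Cs_h\big(2^{(h-j)/2}+s_h+\mathbf 1_{j\ge h+H}\,2^{h+H-j}\big).$$
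The last term accounts for the payoffs in $\mathcal P$.
- For larger $j$, take $\Psi_j=\Phi_j$ and $w_j=2j^{-3}$. Indeed, changing the payoffs in $\mathcal P$ changes $F_j$ by at most $C2^{(h+H-j)/2}\le j^{-3}$.

The same estimate at $j=J$ gives the final assertion once existence is shown.

For large $h$, we have $\sum_jw_j\le Cs_h$, with $C$ independent of $K,\rho,H$. Put

$$e_j=s_h^2+8s_h\sum_{j\le l<J}w_l,$$

and choose $K$ so that $e_h\le Ks_h^2$.

We show inductively that data within $e_j$ of $\mathbf s$ admit a tame state at height $j$. Take a block of height $j+1$ with data within $e_{j+1}$. For each trial value $|m|\le4w_j$ at its top, both child blocks have data within $e_j$. Their tame states exist and depend continuously on $m$. By (13), each top node has $|dW|\le w_j+Cs_h|m|$. The right side of (3) therefore has absolute value at most $2w_j+Cs_h|m|\le4w_j$. The intermediate value theorem gives a solution of (3). ∎

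The next lemma applies to every equilibrium, including those that are not tame.

**Lemma 8.** *Let $L\le C_HJ$. Suppose a large block has the property that, in every block containing it, at most a fraction $2^{-J/2}$ of the large blocks fail to be good. In every equilibrium with $s\le s_h$, its data satisfy $|\theta-\mathbf s|\le2^{-J/4+o(J)}$.*

*Proof.* Fix one typical payoff vector, and let $W^\circ$ be a top value of $W$ in its tame state with data $\mathbf s$. Every state on a good large block satisfies

$$|W(y)-W^\circ|\le C|\theta-\mathbf s|+C2^{-J/4}\tag{14}$$

at the top. This follows from Lemmas 7 and 3(a), after freezing $\mathcal Q$ in the prepared case.

Take a block strictly containing the given one, and suppose its data satisfy $e:=|\theta-\mathbf s|\le s_h$. Freeze its maximal sub-blocks that are large or have a top node with $\sigma>2s_h$. Compare the result with the constant state $\sigma'=s$, $W'=W^\circ$, $m'=0$. Arguing as in Lemma 3 and using (14), we get

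$$\|\Delta W\|\le C\|\Delta\sigma\|+C2^{-J/4}.$$

The last term includes the blocks that are not good. Lemma 2 with $r=4s_h$ gives $|m|\le C(e+2^{-J/4})$ at the top.

Thus $e+2^{-J/4}$ grows by a factor at most $1+Cs_h$ on passing to a child block. At the root, $e=0$. Since $s_hL=o(J)$, induction gives $e\le2^{-J/4+o(J)}\le s_h$ at every level. ∎

For a prepared block, let $G(\theta,v,\bar v)$ be $\sigma(z)$ in the state of Lemma 7, with constants $v,\bar v$ below $z,\bar z$. Put $g(s)=G(\mathbf s,0,0)$.

**Lemma 9.** *There is a deterministic $\Lambda=2^{o(J)}$ such that $G$ is $\Lambda$-Lipschitz and $s\mapsto G(\mathbf s,v,\bar v)$ increases from zero with slope between $1/\Lambda$ and $\Lambda$. Moreover, $g(s)/2\le G(\mathbf s,v,\bar v)\le3g(s)/2$ and $g(s_h)\ge\rho/20$.*

*Proof.* Compare two data with the same payoffs. At each sub-block on the way to $z$, Lemma 3(b) gives

$$|\Delta\sigma(xa)-\Delta\sigma(x)|\le Cr\max(|\Delta\sigma(x)|,|\Delta\sigma(\bar x)|).$$

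Here $r=2s_h$ above $\mathcal P$, and $r=\rho$ for the $h$ moves inside it. This gives a Lipschitz constant $\exp(C(s_hJ+h))=2^{o(J)}$ in $\theta$.

If the two differences at a pair of siblings are positive and within a factor 2, the same holds at the next pair. Each step shrinks the difference by a factor no smaller than $1-2Cr$. This proves the lower bound on the slope.

The dependence on $v,\bar v$ follows from Lemma 3(c). The bound on $g(s_h)$ is Lemma 6(c), applied to the first $h$ moves of $\mathcal P$. ∎

### 5.2 Proof of Theorem 1

**Step 1: Adjusting one loop.** Fix a prepared block, and consider gadgets on $\mathcal Q$ with $x_H=z$. Let $\varphi(\xi)$ be the solution $s\in[0,s_h]$ of

$$G(\mathbf s,V_H(\xi),0)=\sigma_H(\xi),$$

or $s_h$ if there is no solution. By Lemma 9, $\varphi$ is continuous in $(\xi,\lambda,\mu)$, and $g\circ\varphi$ satisfies the hypothesis of Lemma 5(b) with $\beta=g(s_h)$. Hence $\varphi$ can be given any loop $[a,b]$ with

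$$(a,b)\in\mathcal R:=g^{-1}(I_1)\times g^{-1}(I_2).$$

The two intervals, and the gap between them, each have length at least $2\ell$, where $\ell=1/(2H\Lambda)=2^{-o(J)}$.

**Step 2: Choosing common targets.** The rectangle $\mathcal R$ contains a square of the grid of mesh $\ell$. By (12) and the pigeonhole principle, there is a deterministic square $[a_0,a_0+\ell]\times[b_0-\ell,b_0]$ such that, with probability at least $e^{-C_HJ}$, the block is prepared and $\mathcal R$ contains this square. Put

$$\delta=2^{-J/5},\quad k=\lfloor2^{J/6}\rfloor,\quad a_q=a_0+3q\delta,\quad b_q=b_0-3q\delta\quad(1\le q\le k).$$

For large $h$, we have $(3k+1)\delta\le\ell$.

Say that a large block has *type $q$* if it is prepared and its payoffs in $\mathcal Q$ are within $2^{-J}$ of a gadget for which $\varphi$ has the loop $[a_q,b_q]$. Only $n2^{H+1}$ payoffs lie in $\mathcal Q$, and they are independent of the others. So each type has probability at least $e^{-C_HJ}$, after enlarging $C_H\ge1$.

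Choose $h$ maximal with $J=2^h\le L/(8C_H)$. Then $J$ is proportional to $L$, and each type has probability at least $2^{-L/4}$. There are at least $2^{L/2}$ independent large blocks. All $k$ types occur except with probability at most $k\exp(-2^{L/4})$.

**Step 3: Controlling the surroundings.** Select the leftmost block of type $q$. Conditional on its position, every other large block fails to be good with probability at most $2^{1-J}$. Indeed, blocks to its left are conditioned on an event of probability at least $1/2$, and those to its right are unconditioned.

By Markov's inequality, the hypothesis of Lemma 8 fails for the selected block with probability at most $2L2^{-J/2}$. It therefore holds for all $k$ selected blocks except with probability $N^{-c'}$, for some $c'=c'(n)>0$.

**Step 4: Counting crossings.** Take any equilibrium with $s\le s_h$ and the selected block of type $q$. By Lemma 8, its data are within $2^{-J/4+o(J)}\le s_h^2$ of $\mathbf s$. After freezing $\mathcal Q$, uniqueness identifies its state with that of Lemma 7. Thus

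$$\sigma(z)=G(\theta,V(z),V(\bar z)).$$

Let $\xi_q$ be $\sigma$ at the leaf $x_0$ of its gadget, and let $\varphi_q$ be its function from Step 1. Lemmas 5(c) and 9 give

$$|G(\mathbf s,V_H(\xi_q),0)-\sigma_H(\xi_q)|\le2^{-J/4+o(J)}.$$

The lower bound on the slope yields

$$|s-\varphi_q(\xi_q)|<\delta\qquad(1\le q\le k).\tag{15}$$

This includes the case in which $\varphi_q$ is capped at $s_h$.

Follow any path from $s=0$ until it first reaches $s_h$. This part crosses $[a_1-2\delta,b_1+2\delta]$. Since

$$[a_q+\delta,b_q-\delta]=[a_{q+1}-2\delta,b_{q+1}+2\delta],$$

we can apply Lemma 4 successively for $q=1,\dots,k$. We obtain $3^k$ crossings of $[a_0+\ell,b_0-\ell]$, and $3^k\ge\exp(N^c)$ for some $c=c(n)>0$. This interval has length at least $2\ell=N^{-o(1)}$. Its image under $t=1/(1+2\omega s)$ has length at least $N^{-2}$, because $2\omega\le N$.

**Step 5: Accuracy.** For $0<s\le s_h$, freeze the maximal sub-blocks of the tree having a top node with $\sigma>2s$. Compare the result with the state having zero payoffs and data $\mathbf s$. Lemma 2 gives $\|\sigma-s\|\le Cs^2$. The frozen blocks thus contain a fraction $O(s^2)$ of the leaves and have reach probability $O(s^2)$. Consequently, the original distribution of play is within $O(s_h)=o(1)$ of uniform in total variation. At $s=0$ it is uniform.

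Return to the original payoff units. At each of her last information sets, let the last mover choose the action with the larger plain average payoff. Let $X,Y$ be independent averages of two uniform variables on $[-10,10]$, so that $\mathbb E\max(X,Y)=7/3$. By Hoeffding's inequality, except with probability $e^{-\Omega(N)}$, she gains more than 2 at every equilibrium with $s\le s_h$.

**Step 6: Perturbation.** For a fixed game and $s\le s_h$, the term in $\alpha$ changes (2) by $O(\|\alpha\|)$. The solutions stay in a compact subset of $\{|m|<1\}$ and approach the unperturbed solution set as $\alpha\to0$. Both (15) and the inequality in Step 5 are strict, so they persist for small $\alpha$. ∎

**Remark.** In the variables $(m,t)$, the system consists of $N/2$ polynomial equations of degree at most $L+3$. By the theorems of Sard and Bézout, a regular solution curve meets almost every level of $t$ at most $(L+3)^{N/2}$ times. For such a curve, traversed without repetition, the number of crossings in Theorem 1 is therefore $2^{2^{\Theta(L)}}$.

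### 5.3 Comparison with a Direct Search

**Theorem 2.** *For fixed $n\ge2$, with probability tending to one, an exact Nash equilibrium of $\Gamma_L$ can be found in $O(N^2)$ arithmetic operations.*

*Proof.* Use the original payoff units. For a leaf $z$, consider the profile that takes the action leading to $z$ at every information set met on the way to $z$, and is uniform elsewhere. Each of these $N$ profiles can be tested in $O(N)$ operations.

By Chernoff's bound, there is $\beta<10$ such that an average of $r$ payoffs exceeds $\beta$ with probability at most $8^{-r}$. Consider a subtree of height $j$ in which all players but one play uniformly. Even with perfect information, each pure strategy of the remaining player reaches $r\ge2^{\lfloor j/2\rfloor}$ equally likely leaves and at most $2r$ of her decision nodes. She has at most $4^r$ reduced strategies. Her best payoff therefore exceeds $\beta$ with probability at most $2^{-r}$.

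A deviation from the profile leads, within two moves, to such a subtree or to a leaf. These subtrees are disjoint for different points of deviation. The profile is an equilibrium if all payoffs at $z$ exceed $\beta$ and no such subtree offers the deviator more than $\beta$.

With probability tending to one, no subtree of height at least $4\log_2L$ offers any player more than $\beta$. The remaining conditions hold for a given $z$ with probability bounded away from zero. They are independent for leaves in different subtrees of height $\lceil4\log_2L\rceil+2$. Hence some profile succeeds with probability tending to one. ∎

## 6 Conclusion

On binary Type 1 trees with continuous uniform payoffs, the first interior-point path of [1], started from the uniform profile, has length doubly exponential in the depth with high probability. The cost comes from following the path, since these games are typically easy to solve.

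The result is asymptotic and its exponent $c$ is small, so it does not predict running times at the sizes tested in [1]. Those experiments also use integer payoffs and random starting points, which our theorem does not cover. The second barrier of [1] and procedures that jump between branches remain to be analyzed.

## Appendix A: Proof of Lemma 5

We first show that, uniformly in $H$ and $\mu$,

$$\min(\sigma_H,1)\asymp\frac1{1+\mu(H-\log_2^+\sigma_2)_+}\quad\text{if }\sigma_2\ge1/5,\tag{16}$$

and that the upper bound holds for every $\sigma_2$.

Let $Y_l$ be $V_l$ with 10 added to each entry. Its entries lie in $[0,20]$, and those of $Y_2$ are at least 2. For $l\ge3$, we have $\Theta_l=1+\sigma_{l-1}Y_{l-1}^{i_l}$. Therefore

$$\sigma_{l-1}/2\le\sigma_l\le\sigma_{l-1},\qquad \sigma_lY_l\ge\sigma_{l-1}Y_{l-1}/2,\qquad \Theta_l\ge2^{4-l}\sigma_2.$$

Put $l_0=2+\lceil\log_2^+\sigma_2\rceil$. The sum of $1/\Theta_l$ over $3\le l\le\min(l_0,H)$ is at most 1. Thus $\sigma_l\asymp2^{-l}\sigma_2$ in this range, which proves (16) if $H\le l_0$.

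Otherwise $\sigma_{l_0}\le C$, and $\sigma_{l_0}\ge c$ when $\sigma_2\ge1/5$. For $l>l_0$, we have $1\le\Theta_l\le C$ and

$$\frac1{\sigma_l}-\frac1{\sigma_{l-1}}=\frac{Y_{l-1}^{i_l}}{1+\Theta_l}.$$

In (7), the vector $v^l$ now has weight at least $c$. Hence $Y_l\le\mu+20(1-c)^{l-l_0}$ entrywise. Also $Y_l^{i_{l+1}}\ge c\mu$, because $i_{l+1}\ne i_l$. Summing proves (16) and its unrestricted upper bound. Part (a) follows.

**Part (b).** Define

$$\chi(\xi)=\begin{cases}1/((\xi-1)^2+\lambda),&1/2\le\xi\le2,\\(\xi-1)/(1+\lambda),&\xi\ge2,\end{cases}$$

and

$$\kappa(\xi)=\min\Big(\beta,\ \frac1{1+\mu(H-\log_2^+\chi(\xi))_+}\Big).$$

By (8), $\sigma_2\asymp\chi$ and $\sigma_2\ge1/5$ on $[1/2,\infty)$, while $\sigma_2\le2$ on $[0,1/2]$. By (16), there is $C_0\ge1$ such that

$$\kappa/C_0\le\phi\le C_0\kappa\ \text{ on }[1/2,\infty),\qquad \phi\le C_0/(\mu H)\ \text{ on }[0,1/2].$$

The function $\kappa$ is nondecreasing on $[1/2,1]$, nonincreasing on $[1,2]$ and nondecreasing on $[2,\infty)$.

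Restrict $\mu$ to $[\mu_0,20]$, where $\mu_0=1/(8C_0^2)$. Put $\hat a=\min_{\xi\ge1}\phi$ and $\hat b=\max_{\xi\le2}\phi$. For $H\ge C/\beta$, the minimum is attained below $2^{H+2}$, because $\kappa=\beta$ beyond that point. So both quantities are continuous in $(\lambda,\mu)$. Moreover,

$$\frac1{2C_0\mu H}\le\hat a\le\frac{C_0}{\mu H}.$$

Thus $\hat a>a$ when $\mu=\mu_0$, and $\hat a<a$ when $\mu=20$. When $\lambda=1$, we have $\hat b\le8C_0^3/H<b$. When $\lambda=2^{-H}$, we have $\hat b\ge\phi(1)\ge\beta/C_0>b$. The Poincaré–Miranda theorem gives parameters with $(\hat a,\hat b)=(a,b)$.

Let $\xi^-$ attain $\hat b$, and let $\xi^+$ attain $\hat a$. Then $\xi^->1/2$, since $\phi<b$ on $[0,1/2]$. As $b>C_0^2a$, we have $\kappa(\xi^-)>\kappa(\xi^+)$. If $\xi^+\le\xi^-$, both would lie in $[1,2]$, contradicting monotonicity there. So $\xi^-<\xi^+$.

If $\xi^-<1$, then $\phi\ge b/C_0^2>a$ on $[\xi^-,1]$. If $\xi^+>2$, then $\phi\le C_0^2a<b$ on $[2,\xi^+]$. Hence $\phi$ has the loop $[a,b]$.

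**Part (c).** For zero data, $m=0$ and the claim is immediate. Otherwise, $\sigma\le2^H$ throughout the block, so (2) bounds all sibling ratios of $\sigma$ by $C_H$. Also $|D(\bar x_l)|\le\varepsilon$ and $|V(\bar x_{l-1})-v^l|\le\varepsilon$. By (4), the actual values satisfy (7) with errors at most $C_H\varepsilon$. For $\xi\le2^H$ and $\lambda\ge2^{-H}$, the exact recursion stays in a compact set on which every $\Theta_l\ge1/C_H$. Each of its $H$ steps is $C_H$-Lipschitz near that set, which proves the claim. ∎
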